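\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[colorlinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]

\newcommand{\vx}{\mathbf{x}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vm}{\mathbf{m}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Or}{\mathcal{O}}
\newcommand{\hPsi}{\widehat{\Psi}}
\DeclareMathOperator{\perm}{perm}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}

\title{How many smooth features does a permanent need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ryser's formula expresses the permanent of $N$ vectors in $[0,1]^N$ as a function of $2^N-1$ sum-pooled features. We show that no exact representation uses fewer if the features are $C^N$ and the outer function is $C^1$. We also find the corresponding number for every homogeneous symmetric polynomial of degree at most $N$ on the unit cube. For smooth networks that pool repeatedly, to any depth, the exact number for the permanent is $2^{N-1}$. Pooling over $r$-tuples, with $r$ fixed, takes $2^{(H(1/(r+1))+o(1))N}$ features, where $H$ is the binary entropy. Smooth message passing, which includes softmax attention, needs $\Omega(1.2^N)$. The last two lower bounds hold on every cube, and also for approximation in the $C^N$ norm.
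\end{abstract}

\section{Introduction}

Let $X=(\vx_1,\ldots,\vx_N)$ consist of $N$ elements of a cube $\Omega\subset\RR^d$. A function $f(X)$ is {\bf (totally) symmetric} if reordering the elements leaves its value unchanged. The standard ansatz with this property \cite{Zaheer} is
\begin{equation}\label{eqn:ansatz}
f(X)=\phi\Big(\sum_{j=1}^N g(\vx_j)\Big),\qquad g:\RR^d\to\RR^M,\quad \phi:\RR^M\to\RR .
\end{equation}
The sum is called a {\bf pooling}, and the number $M$ of pooled features is the {\bf width}. Our main example is the {\bf permanent}, for which $d=N$:
\[
\perm(X)=\sum_{\sigma\in S(N)}\prod_{j=1}^N x_{j,\sigma(j)} .
\]

Permanents are the basic wavefunctions of bosons. They are also the building blocks in the universality proofs of Han, Li, Lin, Lu, Zhang and Zhang \cite{Han}. These authors expand a symmetric polynomial into symmetrized monomials $\perm([\vx_j^{\gamma_i}])$, $\gamma_i\in\NN^d$, and bring each one into the form \eqref{eqn:ansatz} by Ryser's formula \cite{Ryser}, at a cost of $2^N$ features. They move the cube to $[1,2]^d$ in order to take logarithms. One can also stay on the unit cube: with $[N]=\{1,\ldots,N\}$,
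\begin{equation}\label{eqn:ryser}
\perm(X)=\sum_{S\subseteq[N]}(-1)^{N-|S|}\exp\Big(\sum_{j=1}^N\log\Big(1+\sum_{i\in S}x_{j,i}\Big)\Big),
\end{equation}
since inclusion--exclusion retains only the monomials that involve every index $i$. The empty set needs no feature, so \eqref{eqn:ryser} is a smooth representation of width $2^N-1$.

Later work makes this cost look wasteful. If $\phi$ only has to be continuous, polynomial width suffices for all continuous symmetric functions \cite{Wang}, and in fact $2Nd+1$ is enough \cite{DymGortler,Amir}. Lower bounds in that setting are given in \cite{Wagstaff,Syed}. However, $\phi$ can be less regular than $f$ \cite{ChenChenLu}, whereas forces in molecular dynamics and local energies in variational Monte Carlo are computed by differentiating the ansatz. We therefore ask whether Ryser's formula can be improved among \emph{differentiable} representations, when both $g$ and $\phi$ may be tailored to the target.

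The closest earlier result is due to Zweig and Bruna \cite{ZweigBruna}. For holomorphic $g$ and $\phi$, they construct a target on the complex torus for which the $L^2$ error stays above a constant unless $M\ge N^{-2}\exp(c\min(d,\sqrt N))$. Their target is easy once pairs of elements can be pooled, and they leave the effect of equivariant layers open. For the permanent, lower bounds are known in algebraic models. A sum of terms $c\prod_j\ell(\vx_j)$ with linear forms $\ell$ needs $2^{N-1}$ terms \cite{RanestadSchreyer}, the number in Glynn's formula \cite{Glynn}. Exponential bounds also hold for equivariant determinantal representations \cite{LandsbergRessayre} and symmetric arithmetic circuits \cite{DawarWilsenach}. These models do not allow arbitrary nonlinear maps at no cost, as \eqref{eqn:ansatz} does.

We show that \eqref{eqn:ryser} cannot be improved by a single feature. This is a case of a general formula. For $\gamma\in\NN^d\setminus\{0\}$, let $p_\gamma(X)=\sum_j\vx_j^\gamma$ be the power sum, and let $t_\gamma$ be a variable of {\bf weight} $|\gamma|$. A symmetric polynomial $f$ that is homogeneous of degree $n\le N$ equals $F(p(X))$ for a unique polynomial $F(t)$ whose monomials all have weight $n$. Put
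\[
w(f)=\dim\spn\{\partial F/\partial t_\gamma:\ 1\le|\gamma|\le n\}.
\]

We then consider two richer architectures, in which all maps $g_\ell$ and $\phi$ are real-valued and $C^\infty$. An {\bf $r$-body network} of width $M$ is a function
\begin{equation}\label{eqn:rbody}
\Psi(X)=\phi(z_1,\ldots,z_M),\qquad
z_\ell=\sum_{j_1,\ldots,j_r=1}^N g_\ell(\vx_{j_1},\ldots,\vx_{j_r};z_1,\ldots,z_{\ell-1}).
\end{equation}
For $r=1$ this covers smooth stacks of the equivariant layers of \cite{Zaheer}, with $M$ the total number of pooled channels. For larger $r$ it covers Janossy pooling \cite{Murphy}. A {\bf message passing network} of width $M$ is a function
\begin{equation}\label{eqn:mp}
\Psi(X)=\sum_{i=1}^N\phi(\vx_i,y_i^1,\ldots,y_i^M),\qquad
y_i^\ell=\sum_{j=1}^N g_\ell(\vx_i,y_i^{<\ell};\vx_j,y_j^{<\ell}),
\end{equation}
where $y^{<\ell}=(y^1,\ldots,y^{\ell-1})$. A softmax attention head with $k$ value channels uses $k+1$ such sums, one of them for the normalization. Neither model has a separate restriction on depth, on weights, or on the work done between sums.

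Our results are the following three theorems. The first is proved in Section~\ref{sec:single}, the second in Sections~\ref{sec:deep} and~\ref{sec:rbody}, and the third in Section~\ref{sec:mp}. Section~\ref{sec:discussion} examines the hypotheses. Cubes are closed and have nonempty interior, and $H(q)=-q\log_2q-(1-q)\log_2(1-q)$.

\begin{theorem}[A single pooling]\label{thm:single}
Let $\Omega=[0,1]^d$, and let $f$ be a nonzero symmetric polynomial, homogeneous of degree $n$ with $1\le n\le N$. The least $M$ for which \eqref{eqn:ansatz} holds on $\Omega^N$ with $g\in C^n$ and $\phi\in C^1$ is $w(f)$. It is attained by polynomials $g$ and $\phi$. Moreover:
\begin{enumerate}
\item[(i)] If $f=\perm([\vx_j^{\gamma_i}])$ with $1\le\sum_i|\gamma_i|\le N$, then $w(f)$ is the number of distinct nonzero vectors $\sum_{i\in S}\gamma_i$, $S\subseteq[N]$. In particular,
\[
w(\perm)=2^N-1 .
\]
\item[(ii)] If $d=1$ and $f$ is the Schur polynomial of a partition $\lambda$ with $1\le|\lambda|\le N$, then $w(f)$ is the number of distinct hook lengths of $\lambda$.
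\end{enumerate}
\end{theorem}

\begin{theorem}[Repeated pooling]\label{thm:deep}
Let $d=N\ge2$.
\begin{enumerate}
\item[(i)] Let $\Omega=[0,1]^N$. The least width of a $1$-body network equal to $\perm$ on $\Omega^N$ is $2^{N-1}$.
\item[(ii)] Fix $r\ge1$ and let $\Omega$ be any cube. The permanent is an $r$-body network of width
\[
\sum_{0\le k\le N/(r+1)}\binom Nk\le 2^{H(1/(r+1))N}.
\]
Conversely, if $\perm$ is a limit in $C^N(\Omega^N)$ of $r$-body networks of width $M$, then
\[
M\ge 2^{(H(1/(r+1))-o(1))N}\qquad(N\to\infty).
\]
For $r=1$ one has $M\ge\frac12\binom{N}{\lfloor N/2\rfloor}$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Message passing]\label{thm:mp}
Let $d=N\ge3$ and let $\Omega$ be any cube. If $\perm$ is a limit in $C^N(\Omega^N)$ of message passing networks of width $M$, then
\[
M\ge\frac{\binom{N}{\lfloor N/3\rfloor}}{12\sum_{0\le k\le\lceil N/3\rceil/2}\binom Nk}\ge c\cdot1.2^N,
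\]
where $c>0$ is an absolute constant.
\end{theorem}

Theorem~\ref{thm:single} is also informative in fixed dimension. If $d$ divides $N$ and each unit vector occurs $N/d$ times among the $\gamma_i$, the width is $(N/d+1)^d-1$. Part (ii) concerns anti-symmetric functions: the Schur polynomial is the symmetric factor left when the Slater determinant $\det[x_j^{\lambda_i+N-i}]$ is divided by the Vandermonde determinant. Both constructions in Theorem~\ref{thm:deep} use only two rounds of pooling. Compared with \cite{ZweigBruna}, our bounds hold over the reals, are exponential in $N$ rather than $\sqrt N$ when $d=N$, and extend to any depth and to interacting elements. On the other hand, they concern exact representation or convergence of derivatives, and give no explicit lower bound on an error.

\section{A single pooling}\label{sec:single}

We begin with the classical facts about power sums that are used throughout. For nonzero $\gamma_1,\ldots,\gamma_q\in\NN^d$, let
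\[
m_{\gamma_1,\ldots,\gamma_q}(X)=\sum_{j_1,\ldots,j_q\ \mathrm{distinct}}\vx_{j_1}^{\gamma_1}\cdots\vx_{j_q}^{\gamma_q},
\]
and write $\gamma_B=\sum_{i\in B}\gamma_i$. Sorting index tuples by their coincidences gives
$p_{\gamma_1}\cdots p_{\gamma_q}=\sum_\pi m_{(\gamma_B)_{B\in\pi}}$, where $\pi$ runs over the set partitions of $[q]$. M\"obius inversion on the partition lattice yields
\begin{equation}\label{eqn:mobius}
m_{\gamma_1,\ldots,\gamma_q}=\sum_\pi\prod_{B\in\pi}c_{|B|}\,p_{\gamma_B},\qquad c_k=(-1)^{k-1}(k-1)! .
\end{equation}
The polynomials $m_{\gamma_1,\ldots,\gamma_q}$ with $q\le N$, indexed by multisets, are nonzero multiples of the orbit sums of monomials. They thus form a basis of the symmetric polynomials. The relations above are unitriangular in $q$, so the products of at most $N$ power sums form a basis too. A product of weight $k$ has at most $k$ factors, and we obtain the following statement.
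\begin{itemize}
\item[(P)] For $0\le k\le N$, the map $F\mapsto F(p(X))$ is a linear isomorphism from the polynomials of weight $k$ onto the homogeneous symmetric polynomials of degree $k$ in $N$ elements.
\end{itemize}

Now let $f=F(p)$ be as in Theorem~\ref{thm:single}. For $1\le k\le n$ define forms of degree $k$ in $\vx$, and their span, by
\[
u_k(t)=\sum_{|\gamma|=k}\frac{\partial F}{\partial t_\gamma}(t)\,\vx^\gamma,\qquad W_k=\spn_t\,u_k(t).
\]
The dimension of $W_k$ is the rank of the family $(\partial F/\partial t_\gamma)_{|\gamma|=k}$. These polynomials have weight $n-k$, so different values of $k$ contribute independently, and $w(f)=\sum_k\dim W_k$.

For the upper bound, let the components of $g$ be a basis of $W_1\oplus\cdots\oplus W_n$. Then $\sum_jg(\vx_j)=Lp(X)$, where the rows of $L$ are the coefficient vectors of this basis. The gradient of $F$ lies everywhere in the row space of $L$. Hence $F$ is invariant under translations by $\ker L$, and $F(t)=\phi(Lt)$ for a polynomial $\phi$.

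For the lower bound, suppose that \eqref{eqn:ansatz} holds with $g\in C^n$ and $\phi\in C^1$. Let $g^{(m)}$ be the homogeneous Taylor term of $g$ of degree $m$ at the origin, and set
\[
V_k=\Big\{\sum_{m=1}^k b\cdot g^{(m)}:\ b\in\RR^M\Big\},\qquad 0\le k\le n .
\]
We will show that $W_k\subseteq V_k$. The idea is to compare two small clusters whose low moments agree.

Fix $1\le m\le k\le n$ and a configuration $Y\in\Omega^{N-k}$. Write $G(X)=\sum_jg(\vx_j)$ and $b_Y=\nabla\phi(G(0,\ldots,0,Y))$. Take a monic polynomial with distinct roots $\sigma_1,\ldots,\sigma_m\in(0,1)$, and change its constant term slightly to obtain roots $\sigma'_1,\ldots,\sigma'_m\in(0,1)$. By Newton's identities,
\[
\sum_i\sigma_i^l=\sum_i(\sigma'_i)^l\quad(l<m),\qquad
\Delta:=\sum_i\sigma_i^m-\sum_i(\sigma'_i)^m\ne0 .
\]
For $\vv\in\Omega$ and $0<\tau\le1$, let
\[
X_\tau=(\tau\sigma_1\vv,\ldots,\tau\sigma_m\vv,0,\ldots,0,Y)\in\Omega^N,
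\]
and define $X'_\tau$ in the same way from $\sigma'$. Taylor's formula gives
\[
G(X_\tau)-G(X'_\tau)=\Delta\tau^m g^{(m)}(\vv)+o(\tau^m).
\]
Both $G(X_\tau)$ and $G(X'_\tau)$ tend to $G(0,\ldots,0,Y)$. Since $\nabla\phi$ is continuous, the mean value theorem gives
\[
f(X_\tau)-f(X'_\tau)=\Delta\tau^m\,b_Y\cdot g^{(m)}(\vv)+o(\tau^m).
\]
The same computation applies to the representation $f=F(p)$, whose features are the monomials $\vx^\gamma$. It gives the same expansion, with the form $u_m(p(Y))$ in place of $b_Y\cdot g^{(m)}$. As $\vv\in\Omega$ is arbitrary,
\begin{equation}\label{eqn:jet}
b_Y\cdot g^{(m)}=u_m(p(Y)),\qquad m=1,\ldots,k .
\end{equation}

The vector $b_Y$ does not depend on $m$, so $V_k$ contains $\sum_{m\le k}u_m(p(Y))$. Replacing $Y$ by $\rho Y$ shows that $V_k$ contains
\[
\sum_{m=1}^k\rho^{\,n-m}u_m(p(Y))\qquad\text{for all }0<\rho\le1 .
\]
It therefore contains each coefficient of this polynomial in $\rho$, in particular $u_k(p(Y))$. These forms span $W_k$ as $Y$ varies. Otherwise some linear combination of the derivatives $\partial F/\partial t_\gamma$, $|\gamma|=k$, would be a nonzero polynomial vanishing at $p(Y)$ for every $Y\in\Omega^{N-k}$. Its weight is $n-k\le N-k$, so this would contradict (P) for $N-k$ elements.

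Thus $W_k\subseteq V_k$. Deleting the term of degree $k$ maps $V_k$ onto $V_{k-1}$ and annihilates $W_k$. Consequently
\[
M\ge\dim V_n=\sum_{k=1}^n(\dim V_k-\dim V_{k-1})\ge\sum_{k=1}^n\dim W_k=w(f).
\]

It remains to evaluate $w(f)$ in the two examples. In (i), $f$ is a positive multiple of \eqref{eqn:mobius}, where $\gamma_1,\ldots,\gamma_q$ are the nonzero exponents. The term indexed by $\pi$ has sign $(-1)^{q-|\pi|}$, which is determined by its degree in $t$. No terms cancel, so $t_\gamma$ occurs in $F$ exactly when $\gamma$ is a nonzero subset sum. If $t_\gamma$ is given the multidegree $\gamma$, then $\partial F/\partial t_\gamma$ has multidegree $\sum_i\gamma_i-\gamma$. The nonzero derivatives are therefore independent. For the permanent, the $\gamma_i$ are the unit vectors of $\RR^N$, which have $2^N-1$ nonzero subset sums.

In (ii), the Murnaghan--Nakayama rule \cite[Chapter I]{Macdonald} states that $k\,\partial s_\lambda/\partial p_k$ is a signed sum of distinct Schur functions, one for each border strip of size $k$ that can be removed from $\lambda$. Such strips correspond to the cells of hook length $k$. So the derivative is nonzero exactly when $k$ is a hook length, and the nonzero derivatives have distinct weights. The proof of Theorem~\ref{thm:single} is complete.

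\section{Repeated pooling}\label{sec:deep}

From now on $d=N$. We identify a set $B\subseteq[N]$ with its indicator vector, and write $\vx^B$, $p_B$, $t_B$ and $\partial^B$ accordingly. By \eqref{eqn:mobius},
\begin{equation}\label{eqn:P}
\perm(X)=P(p(X)),\qquad P(t)=\sum_{\pi}\prod_{B\in\pi}c_{|B|}\,t_B,
\end{equation}
where $\pi$ runs over the set partitions of $[N]$.

Exactly one block of each partition contains $1$. Hence $P=\sum_{B\ni1}t_BP_B$, where each $P_B$ depends only on the variables $t_C$ with $\emptyset\ne C\subseteq\{2,\ldots,N\}$. We first pool these $2^{N-1}-1$ power sums $p_C$, and then pool the single function $\sum_{B\ni1}\vx^BP_B$. This is a $1$-body network of width $2^{N-1}$ for the permanent.

For the lower bounds, we describe a network near a total collision as a function of independent variables $t_\gamma$. Fix $\va\in\Omega$ and let $\Gamma=\{\gamma\in\NN^N:1\le|\gamma|\le N\}$. For $t\in\RR^\Gamma$ define a linear functional on smooth functions by
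\begin{equation}\label{eqn:mu}
\mu_t[\varphi]=N\varphi(\va)+\sum_{\gamma\in\Gamma}t_\gamma\frac{\partial^\gamma\varphi(\va)}{\gamma!}.
\end{equation}
If $X=(\va,\ldots,\va)+\Xi$, Taylor's formula reads
\begin{equation}\label{eqn:taylor}
\sum_j\varphi(\vx_j)=\mu_{p(\Xi)}[\varphi]+\Or(|\Xi|^{N+1}).
\end{equation}
The error is locally uniform in any parameters on which $\varphi$ depends smoothly. Given an $r$-body network \eqref{eqn:rbody}, we replace each sum by $\mu_t$:
\[
\hat z_\ell(t)=\mu_t^{\otimes r}\big[g_\ell(\,\cdot\,;\hat z_1(t),\ldots,\hat z_{\ell-1}(t))\big],\qquad
\hPsi(t)=\phi(\hat z_1(t),\ldots,\hat z_M(t)).
\]
These are smooth functions of $t$. Applying \eqref{eqn:taylor} in each of the $r$ arguments, and using induction on $\ell$, we get
\begin{equation}\label{eqn:model}
\Psi(X)=\hPsi(p(\Xi))+\Or(|\Xi|^{N+1}).
\end{equation}
Since $p_\gamma$ is homogeneous of degree $|\gamma|$, comparison of Taylor terms in \eqref{eqn:model} gives the following rule.
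\begin{itemize}
\item[(T)] For $k\le N$, the part of weight $k$ in the Taylor series of $\hPsi$ at $0$ corresponds, under (P), to the Taylor term of degree $k$ of $\Psi$ at $(\va,\ldots,\va)$.
\end{itemize}
We have no control over the terms of higher weight, and will not need any.

The width enters through a factorization. Define
\[
Q_\ell(t)=\mu_t^{\otimes r}\big[g_\ell(\,\cdot\,;\hat z_1(0),\ldots,\hat z_{\ell-1}(0))\big]-\hat z_\ell(0).
\]
As $\mu_t$ is affine in $t$, this is a polynomial of degree at most $r$, and $Q_\ell(0)=0$. By the fundamental theorem of calculus, $\hat z_\ell(t)-\hat z_\ell(0)-Q_\ell(t)$ is a combination, with smooth coefficients, of the differences $\hat z_k(t)-\hat z_k(0)$, $k<\ell$. Likewise $\hPsi(t)-\hPsi(0)$ is such a combination of all $M$ differences. By induction there are smooth functions $b_\ell$ with
\begin{equation}\label{eqn:ideal}
\hPsi(t)-\hPsi(0)=\sum_{\ell=1}^Mb_\ell(t)\,Q_\ell(t).
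\end{equation}

Now take $r=1$, $\Omega=[0,1]^N$ and $\va=0$, and assume that $\Psi=\perm$ on $\Omega^N$. We examine the Hessian of $\hPsi$. Hessian ranks were used by Abelson \cite{Abelson} to bound smooth two-party communication, and the quadratic part in the power sums is also the object studied in \cite{ZweigBruna}.

Let $E_m\subset\RR^\Gamma$ be the coordinate subspace of the variables $t_B$ with $|B|=m$. Put
\[
E=E_1\oplus\cdots\oplus E_N,\qquad E'=E_1\oplus\cdots\oplus E_{N-1}.
\]
The $Q_\ell$ are linear. Their common kernel $Z$ in $E$ has dimension at least $2^N-1-M$, and $\hPsi$ is constant on $Z$ by \eqref{eqn:ideal}. By (T), the Taylor series of $\hPsi$ agrees with $P$ in all weights up to $N$. Its linear part is thus $c_Nt_{[N]}$, which forces $Z\subseteq E'$.

Consider the Hessian of $\hPsi$ at $0$, restricted to $E'$. Its entry $(B,C)$ vanishes if $|B|+|C|<N$. If $|B|+|C|=N$, the entry is nonzero exactly when $C=[N]\setminus B$. The matrix is therefore block anti-triangular with invertible blocks on the anti-diagonal, and it is nondegenerate whatever the remaining entries are. It vanishes on $Z\times Z$, so
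\[
2^N-1-M\le\dim Z\le\tfrac12\dim E'=2^{N-1}-1 .
\]
Hence $M\ge2^{N-1}$, and part (i) of Theorem~\ref{thm:deep} follows.

\section{Many-body pooling}\label{sec:rbody}

We turn to part (ii) of Theorem~\ref{thm:deep}, and write $s=r+1$. For the construction, first pool all $p_B$ with $1\le|B|\le N/s$. A partition of $[N]$ has at most $r$ blocks of size greater than $N/s$. So \eqref{eqn:P} has degree at most $r$ in the remaining power sums, with coefficients that have already been computed. For $q\le r$,
\[
p_{B_1}\cdots p_{B_q}=N^{q-r}\sum_{j_1,\ldots,j_r}\vx_{j_1}^{B_1}\cdots\vx_{j_q}^{B_q}.
\]
Thus the first sums are $r$-body poolings, and one more $r$-body pooling produces the permanent. The width is $\sum_{0\le k\le N/s}\binom Nk$, which is at most $2^{H(1/s)N}$ by the usual entropy bound.

For the converse we use derivatives of order $s$. On the space of real functions of subsets of $[N]$, consider the $s$-linear form
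\[
T(u_1,\ldots,u_s)=\sum_{B_1\sqcup\cdots\sqcup B_s=[N]}u_1(B_1)\cdots u_s(B_s).
\]
The partitions here are ordered, and empty blocks are allowed. Write $T=\sum_\vm T_\vm$, where $T_\vm$ collects the terms with block sizes $\vm=(m_1,\ldots,m_s)$. There are at most $(N+1)^r$ such size vectors. If all $m_i\ge1$, then $T_\vm$ is a form on $E_{m_1}\times\cdots\times E_{m_s}$.

Suppose that networks $\Psi_n$ of width $M$ converge to $\perm$ in $C^N(\Omega^N)$, and fix any $\va\in\Omega$. The permanent is homogeneous of degree $N$, so its Taylor term of degree $N$ at any point is $\perm(\Xi)$. By (T), the part of weight $N$ of $\hPsi_n$ converges to $P$. The restriction of $D^s\hPsi_n(0)$ to $E_{m_1}\times\cdots\times E_{m_s}$ involves only this part. We conclude from \eqref{eqn:P} that, when all $m_i\ge1$,
\begin{equation}\label{eqn:block}
D^s\hPsi_n(0)\big|_{E_{m_1}\times\cdots\times E_{m_s}}\longrightarrow c_{m_1}\cdots c_{m_s}\,T_\vm .
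\end{equation}

Call an $s$-linear form \emph{split} if it is the product of two multilinear forms in complementary nonempty sets of arguments. These are the forms of partition rank at most one \cite{Naslund}. Differentiate \eqref{eqn:ideal} $s$ times by the Leibniz rule. The terms in which $Q_\ell$ receives no derivative or all $s$ derivatives vanish at $0$, because $Q_\ell(0)=0$ and $\deg Q_\ell<s$. Hence $D^s\hPsi_n(0)$ is a sum of at most $(2^s-2)M$ split forms.

For $r=1$, this says that the matrices in \eqref{eqn:block} have rank at most $2M$. The form $T_{(m,N-m)}$ has rank $\binom Nm$, and rank cannot increase in a limit. This gives $M\ge\frac12\binom N{\lfloor N/2\rfloor}$ and settles the case $r=1$.

For $r\ge2$, observe that a form $T_\vm$ with some $m_i=0$ is itself split, as it has the factor $u_i(\emptyset)$. Summing over $\vm$, we find that $T$ is a limit of sums of at most
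\[
R=2^s(N+1)^rM
\]
split forms. Each element of $[N]$ belongs to exactly one block, so $T$ is the $N$th tensor power of the $s$-party W state
\[
e_1\otimes e_0\otimes\cdots\otimes e_0+\cdots+e_0\otimes\cdots\otimes e_0\otimes e_1 .
\]
We use the theorem of Vrana and Christandl \cite{VranaChristandl} on the conversion rate from W states to GHZ states. It states that for fixed $s\ge3$ there are an integer $K=2^{(H(1/s)-o(1))N}$ and complex linear maps $A_1,\ldots,A_s$ on $\CC^K$ such that
\[
T(A_1\xi_1,\ldots,A_s\xi_s)=\sum_{k=1}^K\xi_{1,k}\cdots\xi_{s,k}.
\]

We finish with a standard argument on singular points, compare \cite{KMZ}. Set all $\xi_i$ equal to $\xi$. Then $\sum_k\xi_k^s$ is a limit of polynomials $\sum_{i=1}^R\alpha_i(\xi)\beta_i(\xi)$ of degree $s$, with $\alpha_i$ and $\beta_i$ homogeneous of positive degree. If $2R<K$, these $2R$ factors have a common zero on the unit sphere of $\CC^K$, and the gradient of the sum vanishes there. By compactness, the gradient of $\sum_k\xi_k^s$ would also vanish at a unit vector, which is false. Therefore
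\[
M\ge\frac{K}{2^{s+1}(N+1)^r}=2^{(H(1/s)-o(1))N},
\]
and Theorem~\ref{thm:deep} is established.

\section{Message passing}\label{sec:mp}

In \eqref{eqn:mp} every element has its own pooled quantities, and the factorization \eqref{eqn:ideal} is no longer available. The replacement of sums by \eqref{eqn:mu} still works. Using a superscript to show the variable on which a functional acts, define
\begin{equation}\label{eqn:forward}
\hat y^\ell(\vx,t)=\mu_t^{\vx'}\big[g_\ell(\vx,\hat y^{<\ell}(\vx,t);\vx',\hat y^{<\ell}(\vx',t))\big],\qquad
\hPsi(t)=\mu_t^{\vx}\big[\phi(\vx,\hat y(\vx,t))\big].
\end{equation}
By \eqref{eqn:taylor} and induction, $y_i^\ell=\hat y^\ell(\vx_i,p(\Xi))+\Or(|\Xi|^{N+1})$. Hence \eqref{eqn:model}, (T) and \eqref{eqn:block} remain valid. We will use \eqref{eqn:block} with $s=3$. Put
\[
m=\lceil N/3\rceil,\qquad \kappa=\lfloor m/2\rfloor,\qquad \nu=\sum_{k=0}^\kappa\binom Nk .
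\]
We claim that \emph{the cubic Taylor term of $\hPsi$ at $0$ vanishes on a subspace $U$ of codimension at most $4M\nu$ in $E_1\oplus\cdots\oplus E_m$.}

To prove the claim, we write $\hPsi$ as a stationary value. Its third derivative then depends only on first derivatives of the internal states, as in Wigner's $2n+1$ rule of perturbation theory. Introduce multipliers $\zeta\in\RR^M$, write $v=(y,\zeta)\in\RR^{2M}$, and set
\begin{align*}
J_0(\vx,v;\vx',v')&=\frac1N\big(\phi(\vx,y)-\zeta\cdot y\big)+\sum_{\ell=1}^M\zeta^\ell g_\ell(\vx,y^{<\ell};\vx',(y')^{<\ell}),\\
J(\vx,v;\vx',v')&=J_0(\vx,v;\vx',v')+J_0(\vx',v';\vx,v).
\end{align*}
For a smooth map $h:\RR^N\to\RR^{2M}$, let
\[
\mathcal L(t,h)=\tfrac12\,\mu_t^{\vx}\mu_t^{\vx'}\big[J(\vx,h(\vx);\vx',h(\vx'))\big].
\]
This is a smooth function of $t$ and of finitely many derivatives of $h$ at $\va$. By the symmetry of $J$, it is stationary in $h$ whenever
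\begin{equation}\label{eqn:EL}
\mu_t^{\vx'}\big[\nabla_vJ(\vx,h(\vx);\vx',h(\vx'))\big]=0\qquad\text{for all }\vx .
\end{equation}
Since $\mu_t[1]=N$, the $\zeta^\ell$ component of \eqref{eqn:EL} is the recursion \eqref{eqn:forward}. The $y^\ell$ component expresses $\zeta^\ell(\vx)$ in terms of $\hat y$ and the functions $\zeta^k$ with $k>\ell$, so it can be solved by descending induction. We obtain a solution $h_t=(\hat y,\hat\zeta)$ that is smooth in $(\vx,t)$. The terms containing $\hat\zeta$ in $\mathcal L(t,h_t)$ cancel by \eqref{eqn:forward}, and so $\mathcal L(t,h_t)=\hPsi(t)$.

Let $u\in E_1\oplus\cdots\oplus E_m$. Then $\mu_{\tau u}=N\delta_\va+\tau\partial_u$, where $\delta_\va$ is evaluation at $\va$ and $\partial_u[\varphi]=\sum_Bu(B)\,\partial^B\varphi(\va)$. Define
\[
\alpha_u(\vx)=\frac{d}{d\tau}h_{\tau u}(\vx)\Big|_{\tau=0},\qquad
\beta_u(\vx)=\partial_u^{\vx'}\big[\nabla_vJ(\vx,h_0(\vx);\vx',h_0(\vx'))\big].
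\]
Both take values in $\RR^{2M}$ and are linear in $u$. The maps $h_{\tau u}$ and $h_0+\tau\alpha_u$ differ by $\Or(\tau^2)$, together with their derivatives at $\va$. Stationarity gives
\begin{equation}\label{eqn:wigner}
\hPsi(\tau u)=\mathcal L(\tau u,h_0+\tau\alpha_u)+\Or(\tau^4).
\end{equation}

Say that $\varphi$ is \emph{flat} if $\partial^B\varphi(\va)=0$ for all $B\subseteq[N]$ with $0\le|B|\le\kappa$. Let $U$ consist of those $u$ for which all components of $\alpha_u$ and $\beta_u$ are flat. This imposes at most $4M\nu$ linear conditions. By the Leibniz rule, a smooth multiple of a flat function is flat. A product of two flat functions is annihilated by $\partial_u$, because $m\le2\kappa+1$.

Take $u\in U$ and expand $J$ on the right of \eqref{eqn:wigner} in powers of $\tau$. Each term is $\tau^{i+j}$ times a smooth function of $(\vx,\vx')$, multiplied by $i$ components of $\alpha_u(\vx)$ and $j$ components of $\alpha_u(\vx')$. In the variable $\vx$, the functional $\delta_\va$ annihilates the term if $i\ge1$, and $\partial_u$ does so if $i\ge2$. The surviving choices for $\vx$ are therefore
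\[
(N\delta_\va,\ i=0),\qquad(\tau\partial_u,\ i=0),\qquad(\tau\partial_u,\ i=1),
\]
which contribute the powers $\tau^0$, $\tau^1$ and $\tau^2$. The same holds for $\vx'$. The power $\tau^3$ arises only as $\tau^2\tau^1$ or $\tau^1\tau^2$, and by symmetry its coefficient is $\partial_u[\alpha_u\cdot\beta_u]$. This is zero, since both factors are flat. The claim follows, and by polarization $D^3\hPsi(0)$ vanishes on $U\times U\times U$.

Now let networks of width $M$ converge to $\perm$ in $C^N(\Omega^N)$. Choose $m_1,m_2,m_3\in\{\lfloor N/3\rfloor,\lceil N/3\rceil\}$ with sum $N$. For each network, $U\cap E_{m_i}$ has codimension at most $4M\nu$ in $E_{m_i}$. Grassmannians are compact, so along a subsequence these subspaces converge to subspaces $U_i\subseteq E_{m_i}$ with the same bound. By \eqref{eqn:block}, $T_\vm$ vanishes on $U_1\times U_2\times U_3$. We show that this forces
\begin{equation}\label{eqn:slice}
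\sum_{i=1}^3\frac{\codim U_i}{\binom N{m_i}}\ge1,
\end{equation}
using the leading term argument for slice rank of Sawin and Tao \cite{SawinTao}.

Order the subsets of $[N]$ by $\omega(B)=\sum_{k\in B}2^k$. The leading set of a nonzero vector is the largest set in its support. By Gaussian elimination, exactly $\dim U_i$ sets are leading sets of vectors in $U_i$. In a uniformly random ordered partition $(B_1,B_2,B_3)$ of $[N]$ with sizes $\vm$, each $B_i$ is uniform among the sets of size $m_i$. If \eqref{eqn:slice} fails, the union bound provides a partition in which each $B_i$ is the leading set of some $u_i\in U_i$. All partitions have the same value of $\omega(B_1)+\omega(B_2)+\omega(B_3)$, so no other partition contributes to $T_\vm(u_1,u_2,u_3)$. This number is then $u_1(B_1)u_2(B_2)u_3(B_3)\ne0$, a contradiction.

From \eqref{eqn:slice} we get $12M\nu\ge\binom N{\lfloor N/3\rfloor}$. By Stirling's formula and the entropy bound for $\nu$, the width is at least a constant multiple of $N^{-1/2}2^{(H(1/3)-H(1/6))N}$. Since $2^{H(1/3)-H(1/6)}>1.204$, Theorem~\ref{thm:mp} follows.

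\section{Practical implications and discussion}\label{sec:discussion}

The hypothesis $\phi\in C^1$ in Theorem~\ref{thm:single} cannot be weakened to Lipschitz continuity. This follows from a generic projection, in the spirit of \cite{DymGortler,Amir}. Let $\Sigma$ be the closure of the set of unit vectors in the directions $p(X)-p(X')\ne0$, with $X,X'\in\Omega^N$. It is a compact semialgebraic set of dimension at most $2Nd$. The matrices $L$ with $2Nd+1$ rows that annihilate a given unit vector have codimension $2Nd+1$, so a generic $L$ annihilates no point of $\Sigma$. By compactness, $|Lp(X)-Lp(X')|\ge c\,|p(X)-p(X')|$ for some $c>0$. Hence $f=F(p)$ is a Lipschitz function of $Lp(X)$. With polynomial features, the permanent thus needs at most $2N^2+1$ features for a Lipschitz $\phi$, and exactly $2^N-1$ for a $C^1$ one.

Mollifying this $\phi$ shows that narrow smooth networks do approximate the permanent uniformly. Our lower bounds describe the price. By the Arzel\`a--Ascoli theorem, a uniformly convergent sequence that is bounded in $C^{N+1}$ converges in $C^N$. Below the widths in Theorems~\ref{thm:deep}(ii) and~\ref{thm:mp}, the $C^{N+1}$ norm of the network must therefore diverge as the error tends to zero. All our proofs use configurations in which elements coincide. They are relevant to bosons, which can occupy the same position, and give no bound for models restricted to well separated atoms.

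The exact counts also depend on the origin belonging to the cube. On the cube $[1,2]^N$ used in \cite{Han}, take $\theta=1/(2N)$ in the rescaled Glynn formula \cite{Glynn}
\[
\perm(X)=(2\theta)^{1-N}\sum_{\varepsilon_2,\ldots,\varepsilon_N=\pm1}\varepsilon_2\cdots\varepsilon_N\prod_{j=1}^N\Big(x_{j,1}+\theta\sum_{i=2}^N\varepsilon_ix_{j,i}\Big).
\]
All linear factors are positive, so their logarithms give a single pooling of width $2^{N-1}$. Together with Theorem~\ref{thm:deep}(ii), this determines the smooth $1$-body width on that cube up to a factor $\Or(\sqrt N)$. Its exact value remains open. We also do not know the optimal exponent for message passing, or a formula that replaces $w(f)$ when the degree exceeds $N$ and (P) fails.

\end{document}
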